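# The Memory of the Stochastic Forecasting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven forecaster predicts the observed part of a dynamical system from a finite window of its past. Without noise, observability makes such a window sufficient. It has been proposed that, with noise, the resulting map on pathspace should be replaced by a Markov process. We determine when this is possible, and what is lost when it is not. For every smooth vector field on a torus with nondegenerate additive noise, and every forecast target, we prove a dichotomy. Either the present observation is as informative as the entire past, or the excess risk of the best forecaster with window $T$ is strictly decreasing and equals $e^{-\gamma T+o(T)}$, with $0<\gamma<\infty$. Thus windows form a Markov process only if the observation is itself Markov. For every system whose observed variables are not autonomous, this fails at almost all noise amplitudes. The window needed for accuracy $\varepsilon$ is then asymptotic to $\gamma^{-1}\log(1/\varepsilon)$, and no architecture can shorten it. The gap between zero and exponential memory extends to all analytic observations of analytic elliptic diffusions on compact manifolds. It can fail if ellipticity is weakened to Hörmander's condition.

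## 1. Introduction

Learned forecasters read a finite window of observations, and long forecasts are obtained by feeding their output back as input. This paper determines what is lost by truncating the past when the dynamics are random. We consider the system

$$
dp=f(p,q)\,dt+\alpha\,dW,\qquad dq=g(p,q)\,dt+\beta\,dW', \tag{1.1}
$$

in which $p$ is observed, $q$ is hidden, and $W,W'$ are independent Brownian motions. Given a lead time $\tau\in(0,T]$, define the windows

$$
\mathsf p_j=\{p_{j\tau+t}\}_{t\in[0,T]},\qquad j\in\mathbb Z. \tag{1.2}
$$

We address two problems: (i) whether some finite $T$ makes $(\mathsf p_j)$ a Markov chain; (ii) if none does, how accurately a window of length $T$ can stand in for the whole past.

### 1.1. Context and Literature Review

For $\alpha=\beta=0$, Calvello, Carlson, Kovachki, Manta and Stuart [5] use the observability-rank condition of Hermann and Krener [13] to construct, locally, a map taking $\mathsf p_j$ to $\mathsf p_{j+1}$. They then approximate it by neural operators. The first future direction they list is the stochastic counterpart: a Markov process on the space of windows, together with its approximation. Problems (i) and (ii) ask whether that program can be carried out exactly, and otherwise at what cost.

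Takens' theorem [20] is the classical reason to expect finite memory. Its stochastic version [19] reconstructs the state for a given realization of the noise, which a forecaster does not have. The Mori–Zwanzig formalism [7] shows that eliminating variables produces memory, but does not say whether that memory can end. For Gaussian processes, finite memory can be read from the spectral density [11]. For functions of finite Markov chains it is a question of linear algebra [12]. Neither method applies to (1.1).

For nonlinear diffusions, the main known results are upper bounds. Nonlinear filters forget their initial condition exponentially fast under mixing assumptions [2, 9], so a logarithmic window *suffices*. Morzfeld and Hodyss [16] have recently used filter stability in this way to justify conditioning generative models on finite windows. Such bounds leave open that a finite window is exact, or that the error decays faster than any exponential. To our knowledge, neither possibility has previously been excluded for a general class of nonlinear diffusions.

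### 1.2. Contributions and Outline

Our contributions are as follows.

**(C1)** We prove a gap theorem. The excess risk due to a finite window either vanishes identically, or is strictly decreasing and bounded below by an exponential (Theorem 3.2). Hence (1.2) is Markov if and only if $p$ is Markov (Theorem 3.3).

**(C2)** We show that infinite memory is the rule. For *every* vector field in which $f$ depends on $q$, and every $\alpha>0$, no finite window suffices unless $\beta$ lies in a discrete set (Theorem 3.4). This includes every system satisfying the observability-rank condition.

**(C3)** We prove that a nonzero excess risk has an exact exponential rate $\gamma\in(0,\infty)$ (Theorem 4.2). This determines the optimal window length to leading order. We also bound, from both sides, the error of the best Markov process on windows (Corollary 4.3).

**(C4)** We extend the exponential lower bound to state-dependent noise and general observation functions in the analytic category (Theorem 5.1), and show that it can fail without ellipticity (Section 6.3).

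Section 2 represents the excess risk through a deterministic parabolic equation. Sections 3 and 4 treat problems (i) and (ii), respectively. Section 5 contains the extension, Section 6 gives examples, and Section 7 concludes. Two technical lemmas are proved in the appendices.

### 1.3. Key Pre-Existing Methodologies

The difference of two filters is governed by the exterior square of the Zakai flow, an idea used by Atar and Zeitouni [2, 3]. For a continuous-time chain with finitely many hidden states, this flow consists of invertible matrices. For (1.1) it consists of compact operators, whose products can in principle decay arbitrarily fast. Moreover, a forecast sees only certain matrix coefficients of the flow.

We overcome this by squaring the relevant coefficient and averaging it under a reference measure. The result is computed by an *autonomous* elliptic operator acting on four replicas of the hidden variable. Replica formulas for moments are familiar from the parabolic Anderson model [6]. Autonomy lets us apply the argument behind the completeness theorems of Keldysh [15] and Agmon [1].

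To obtain an exact rate, we pass to the reachable and observable part of the flow, in the spirit of Kalman's decomposition [14]. In Section 5 we treat quadratic variation as an additional observation, an idea found in [8, 17].

### 1.4. Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and normalize Lebesgue measure on tori to have mass one. The path of $p$ on an interval $I$ is $p_I$, and $[-\infty,t]$ is read as $(-\infty,t]$. A kernel $Z(q,q')$ acts on functions as $Zu$ and on measures as $\pi Z$. We identify measures with their densities and put $|Z|=\iint Z\,dq\,dq'$.

Unlabelled norms are $L^2$ norms or the corresponding operator norms. For a vector $\xi$ in a Hilbert space, $\xi\xi^*$ is the operator $x\mapsto\langle\xi,x\rangle\xi$. Positive constants $c,C$ may change from line to line. They may depend on the system and the target, but not on the window length.

### 1.5. Dynamical System Setup

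The following holds throughout Sections 2–4.

**Assumption 1.1 (Regularity).** The state space is $M=\mathbb T^{d_p}\times\mathbb T^{d_q}$, with $d_p,d_q\ge1$. The functions $f,g$ are smooth, and $\alpha,\beta>0$.

Then (1.1) has a unique invariant density $\rho$, which is smooth and positive. Let $X_t=(p_t,q_t)$, $t\in\mathbb R$, be the stationary solution, with law $\mathbb P$. For $F\in C(M)$, define the *excess risk*

$$
\mathcal E_F(T)=\mathbb E\Big|\mathbb E\big[F(X_0)\,\big|\,p_{(-\infty,0]}\big]-\mathbb E\big[F(X_0)\,\big|\,p_{[-T,0]}\big]\Big|^2,\qquad T\ge0. \tag{1.3}
$$

It is nonincreasing, and tends to $\mathcal E_F(\infty)=0$ by martingale convergence.

A *forecast target* is a bounded continuous functional $\Phi$ of $p_{[0,\tau]}$. We associate with it the continuous function $F(x)=\mathbb E[\Phi\,|\,X_0=x]$. By the Markov property of $X$,

$$
\mathcal E_F(T)=\inf_\Psi\mathbb E\big|\Phi-\Psi(p_{[-T,0]})\big|^2-\inf_\Psi\mathbb E\big|\Phi-\Psi(p_{(-\infty,0]})\big|^2 .
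$$

The infima are over all measurable maps. Lower bounds on $\mathcal E_F$ therefore hold for every architecture and every amount of training data. For vector targets we sum over components. Allowing general $F$ also covers estimation of the hidden variables.

A *generative forecaster* is a probability kernel $K$ from windows to future paths. The smallest error of such a forecaster is

$$
\mathcal R(T)=\inf_K\mathbb E\,\big\|K(p_{[-T,0]})-\mathrm{Law}\big(p_{[0,\tau]}\,\big|\,p_{(-\infty,0]}\big)\big\|_{\rm TV},
$$

where total variation is the supremum over events. Taking $\Psi=K\Phi$ gives

$$
\mathcal E_F(T)\le4\|\Phi\|_\infty^2\,\mathcal R(T). \tag{1.4}
$$

## 2. Representation of the Excess Risk

We first express the excess risk through the Zakai kernels. We then compare it with a quantity governed by a deterministic equation.

### 2.1. The Zakai Kernels

Let $\mathbb Q$ be the stationary law of (1.1) with $f=g=0$. Under $\mathbb Q$, the processes $p$ and $q$ are independent Brownian motions, with amplitudes $\alpha,\beta$ and uniform marginals. For $s\le t$ put

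$$
\Lambda_{s,t}=\exp\Big(\int_s^t\Big(\frac{f\cdot dp}{\alpha^2}+\frac{g\cdot dq}{\beta^2}\Big)-\frac12\int_s^t\Big(\frac{|f|^2}{\alpha^2}+\frac{|g|^2}{\beta^2}\Big)dr\Big),
$$

$$
(Z_{s,t}u)(q)=\mathbb E_{\mathbb Q}\big[\Lambda_{s,t}\,u(q_t)\,\big|\,p_{[s,t]},\ q_s=q\big].
$$

For $s<t$, the operator $Z_{s,t}$ has a positive kernel depending only on $p_{[s,t]}$. Almost surely $Z_{r,t}=Z_{r,s}Z_{s,t}$. We abbreviate $Z_{0,T}F(p_T,\cdot)$ to $Z_{0,T}F$.

For $s\in[0,\infty]$, let $\pi^s$ be the conditional law of $q_0$ given $p_{[-s,0]}$. Write $\mu=\pi^0$. Its density is proportional to $\rho(p_0,\cdot)$, and so is bounded above and below by constants.

By Girsanov's theorem and the Markov property, the law of $p_{[0,T]}$ given $p_{[-s,0]}$ has density $\pi^sZ_{0,T}1$ with respect to $\mathbb Q(\cdot\,|\,p_0)$. Bayes' formula gives

$$
\mathbb E\big[F(X_T)\,\big|\,p_{[-s,T]}\big]=\frac{\pi^sZ_{0,T}F}{\pi^sZ_{0,T}1}. \tag{2.1}
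$$

The next lemma is proved in Appendix A.

**Lemma 2.1 (Kernel Bounds).**

(a) For $t>0$, $r\in\mathbb Z$ and almost every $(q,q')$, we have $\mathbb E_{\mathbb Q}[Z_{0,t}(q,q')^r\,|\,p_0,p_t]\le C_{r,t}$.

(b) The kernel $Z_{0,1}$ has a version which is almost surely continuous and strictly positive.

(c) The measure $\pi^\infty$ almost surely has a bounded density. For $r\in\mathbb Z$ and almost every $q$, we have $\mathbb E[\pi^\infty(q)^r\,|\,p_0]\le C_r$.

### 2.2. Four Replicas

Fix $s\in(0,\infty]$. Define a probability $\widetilde{\mathbb P}$ by first drawing $p_0$ from its stationary law under $\mathbb P$. Given $p_0$, draw independently:

- two samples $\pi,\pi'$ from the conditional law of $\pi^s$ given $p_0$;
- a path $p_{[0,\infty)}$ from $\mathbb Q(\cdot\,|\,p_0)$.

Note that $\widetilde{\mathbb E}[\pi\,|\,p_0]=\mu$. With $Z=Z_{0,T}$, set

$$
J_T=(\pi ZF)(\pi'Z1)-(\pi Z1)(\pi'ZF),\qquad N_T=(\pi Z1)(\pi'Z1)(\mu Z1).
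$$

**Proposition 2.2 (Risk Identity).** For all $T\ge0$,

$$
\mathcal E_F(T)-\mathcal E_F(T+s)=\tfrac12\,\widetilde{\mathbb E}\big[J_T^2/N_T\big]. \tag{2.2}
$$

Consequently $D(T):=\widetilde{\mathbb E}J_T^2$ satisfies

$$
D(T)^2\le Ce^{CT}\mathcal E_F(T). \tag{2.3}
$$

*Proof.* By stationarity and orthogonality, the left side of (2.2) is the expected conditional variance of (2.1) given $p_{[0,T]}$.

Relative to $\widetilde{\mathbb P}$, the $\mathbb P$-law of $(\pi^s,p_{[0,T]})$ has density $\pi Z1$. Hence the path has density $\mu Z1$, and the conditional law of $\pi^s$ given the path has density $\pi Z1/\mu Z1$. A variance is half the mean squared difference of two independent samples. The left side of (2.2) is therefore

$$
\frac12\,\widetilde{\mathbb E}\Big[\Big(\frac{\pi ZF}{\pi Z1}-\frac{\pi'ZF}{\pi'Z1}\Big)^2\frac{(\pi Z1)(\pi'Z1)}{\mu Z1}\Big],
$$

which equals the right side.

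By Cauchy–Schwarz, $D(T)^2\le\widetilde{\mathbb E}[J_T^2/N_T]\;\widetilde{\mathbb E}[J_T^2N_T]$. Since $|J_T|\le2\|F\|_\infty(\pi Z1)(\pi'Z1)$, the inequalities of Hölder and Jensen bound the last factor by

$$
4\|F\|_\infty^2\sup_x\mathbb E_{\mathbb Q}\big[\Lambda_{0,T}^7\,\big|\,X_0=x\big]\le Ce^{CT}.\qquad\square
$$

Removing the denominator $N_T$ thus costs only an exponential factor. In return we obtain a linear equation with time-independent coefficients.

On $\mathbb T^{d_p}\times(\mathbb T^{d_q})^4$, write $f^j=f(p,q^j)$, and similarly $g^j$ and $F^j$. Define

$$
\mathcal G=\frac{\alpha^2}{2}\Delta_p+\sum_{j=1}^4\Big(\frac{\beta^2}{2}\Delta_{q^j}+f^j\cdot\nabla_p+g^j\cdot\nabla_{q^j}\Big)+\frac1{\alpha^2}\sum_{i<j}f^i\cdot f^j .
$$

**Proposition 2.3 (Replica Formula).** Let $v=(F^1-F^2)(F^3-F^4)$ and $m=\widetilde{\mathbb E}[\delta_{p_0}\otimes\pi\otimes\pi'\otimes\pi\otimes\pi']$. Then

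$$
D(T)=\int e^{T\mathcal G}v\,dm. \tag{2.4}
$$

*Proof.* Start four independent driftless copies $q^1,\dots,q^4$ of the hidden variable from $\pi,\pi',\pi,\pi'$. Let $\Lambda^j$ be $\Lambda_{0,T}$ evaluated along $(p,q^j)$. Expanding $v$ shows that $J_T^2$ is the conditional expectation of

$$
\Lambda^1\Lambda^2\Lambda^3\Lambda^4\,v(p_T,q_T^1,\dots,q_T^4)
$$

given $(\pi,\pi',p)$. The product of the $\Lambda^j$ is the Girsanov density for the drift $(\sum_jf^j,g^1,\dots,g^4)$, multiplied by $\exp(\alpha^{-2}\int_0^T\sum_{i<j}f^i\cdot f^j\,dt)$. The Feynman–Kac formula gives (2.4). $\square$

## 3. Existence of the Markov Process on Pathspace

We use the following property of autonomous parabolic equations, proved in Appendix B.

**Lemma 3.1 (No Superexponential Decay).** Let $\mathcal G$ be a second-order operator with smooth real coefficients and positive definite leading part on a compact manifold. If the manifold has a smooth boundary, impose Dirichlet conditions. Let $v$ be continuous, let $m$ be a finite measure on the interior, and put $D(t)=\int e^{t\mathcal G}v\,dm$.

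Then $D$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$. Unless $D\equiv0$, there is $C$ such that $\sup_{[T,T+1]}|D|\ge e^{-CT}$ for all large $T$.

**Theorem 3.2 (Memory Gap).** Let Assumption 1.1 hold and let $F\in C(M)$. Exactly one of the following is true:

(i) $\mathcal E_F(T)=0$ for all $T\ge0$;

(ii) $\mathcal E_F$ is strictly decreasing, and $\mathcal E_F(T)\ge ce^{-CT}$ for all $T\ge0$.

*Proof.* Suppose that $\mathcal E_F(T)=\mathcal E_F(T+2s)$ for some $T\ge0$ and finite $s>0$. Apply Section 2.2 with this $s$. By monotonicity and (2.2), $D$ vanishes on $[T,T+s]$. By (2.4) and Lemma 3.1 it vanishes on $[0,\infty)$. Then (2.2) gives $\mathcal E_F(t)=\mathcal E_F(t+s)$ for all $t\ge0$. Since $\mathcal E_F(\infty)=0$, alternative (i) follows.

If (i) fails, $\mathcal E_F$ is therefore strictly decreasing. Now take $s=\infty$. By (2.2), $D\not\equiv0$. Monotonicity, (2.3) and Lemma 3.1 give, for large $T$,

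$$
\mathcal E_F(T)\ge ce^{-CT}\sup_{[T,T+1]}D^2\ge ce^{-C'T}.
$$

By monotonicity this extends to all $T\ge0$ after decreasing $c$. $\square$

**Theorem 3.3 (Existence of the Markov Process).** Under Assumption 1.1, the following are equivalent:

(a) the chain (1.2) is Markov for some $0<\tau\le T$;

(b) for some $\tau>0$, $\liminf_{T\to\infty}T^{-1}\log\mathcal R(T)=-\infty$;

(c) the process $p$ is Markov.

*Proof.* Clearly (c) implies (a). Under (a), $\mathcal R(T)=0$ for large $T$, which gives (b).

Under (b), inequality (1.4) excludes alternative (ii) of Theorem 3.2 for every forecast target. Hence $\mathcal E_F(0)=0$ for every such target, so the law of $p_{[0,\tau]}$ given the past depends only on $p_0$. Stationarity and iteration give (c). $\square$

If $f$ does not depend on $q$, then $p$ is Markov. The converse is false, as Section 6.2 shows, but it fails only at exceptional noise amplitudes. By the *point forecast* at lead time $\tau$ we mean the target $\phi(p_\tau)$, where $\phi(p)=(e^{ip_1},\dots,e^{ip_{d_p}})$.

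**Theorem 3.4 (Infinite Memory for Every Coupled System).** Let $f,g$ be smooth, with $\nabla_qf\not\equiv0$. Fix $\alpha>0$. For all $\beta$ outside a discrete subset of $(0,\infty)$, the following hold.

(a) The chain (1.2) is not Markov for any $0<\tau\le T$.

(b) For all $\tau$ outside a discrete subset of $(0,\infty)$, the point forecast satisfies alternative (ii) of Theorem 3.2.

*Proof.* The time reversal of $X$ is a diffusion with the same noise and with $p$-drift $f^*=-f+\alpha^2\nabla_p\log\rho$. Let $\bar f(p)=\int f\rho\,dq\big/\!\int\rho\,dq$, and define

$$
\kappa=\mathbb E\big[f^*\cdot(f-\bar f)\big]=\int_M(\alpha^2\nabla_p\rho-f\rho)\cdot(f-\bar f)\,dx. \tag{3.1}
$$

We first show that $\kappa\ne0$ implies both claims. Let $P_t$ be the semigroup of $X$ on $L^2(\rho)$, so that $P_t^*$ is the semigroup of the reversed process. Let $\mathsf C$ be the orthogonal projection onto the complement of the functions of $p$. Set

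$$
k(s,\tau)=\mathbb E\Big[\overline{\phi(p_{-s})}\cdot\big(\phi(p_\tau)-\mathbb E[\phi(p_\tau)\,|\,p_0]\big)\Big]=\sum_j\langle\mathsf CP_s^*\phi_j,\mathsf CP_\tau\phi_j\rangle_{L^2(\rho)}.
$$

If the point forecast satisfies alternative (i), then $k(s,\tau)=0$ for all $s$. On the other hand,

$$
\mathsf CP_\tau\phi_j=i\tau\,\phi_j\,\mathsf Cf_j+o(\tau),\qquad \mathsf CP_s^*\phi_j=is\,\phi_j\,\mathsf Cf_j^*+o(s).
$$

Thus $k(s,\tau)=s\tau(\kappa+o(1))$ as $s,\tau\to0$. For small fixed $s$, the function $k(s,\cdot)$ is analytic on $(0,\infty)$ and not identically zero. This proves (b). In particular $p$ is not Markov, and Theorem 3.3 gives (a).

It remains to study the zeros of $\kappa$. The Fokker–Planck operator is polynomial in $\beta$. For every $r$, it is an isomorphism between the mean-zero subspaces of $H^{r+2}$ and $H^r$. Hence $\rho$, and therefore $\kappa$, is analytic in $\beta>0$. It suffices to show that $\kappa\not\equiv0$.

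With $b=(f,g)$, the stationary equation gives, for each frequency $\xi=(\xi_p,\xi_q)$,

$$
(\alpha^2|\xi_p|^2+\beta^2|\xi_q|^2)\,|\widehat\rho(\xi)|\le2|\xi|\,|\widehat{b\rho}(\xi)|. \tag{3.2}
$$

So $\|\rho\|_{H^{r+1}}\le C_r\|\rho\|_{H^r}$, uniformly in $\beta\ge\alpha$. Probability densities are bounded in a negative Sobolev space, so $\rho$ is bounded in every $H^r$. Along a sequence $\beta\to\infty$ it converges smoothly, and by (3.2) the limit $\rho_\infty$ depends only on $p$.

Integrating the stationary equation over $q$ shows that $\rho_\infty$ is the invariant density for the drift $f_0=\int f\,dq$ and noise amplitude $\alpha$. It is therefore positive, and $\bar f\to f_0$. Passing to the limit in (3.1),

$$
\kappa\longrightarrow-\int_M\rho_\infty|f-f_0|^2\,dx<0.\qquad\square
$$

**Remark 3.5 (Observability).** If $\nabla_qf\equiv0$, all Lie derivatives of $f$ are functions of $p$, and the observability-rank condition of [5] fails everywhere. Every system satisfying that condition at even one point is therefore covered by Theorem 3.4. The hypothesis that makes arbitrarily short windows sufficient without noise implies that no window is sufficient at almost every noise amplitude, however small.

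## 4. Approximation by Finite Windows

We begin with the upper bound. Its proof is the standard filter stability argument [2, 9], adapted to (1.1).

**Proposition 4.1 (Exponential Forgetting).** The conditional laws of $X_0$ given $p_{(-\infty,0]}$ and given $p_{[-T,0]}$ have expected total variation distance at most $Ce^{-cT}$. In particular $\mathcal E_F(T)+\mathcal R(T)\le Ce^{-cT}$.

*Proof.* Shift the window to $[0,T]$. Put $u_j=Z_{j,T}1$ and $\epsilon_j=\min Z_{j,j+1}/\max Z_{j,j+1}$. By Lemma 2.1(b), $\epsilon_j>0$.

Given $p_{[0,T]}$, the hidden process is Markov. Its transition density from time $j$ to time $j+1$ is

$$
\frac{Z_{j,j+1}(q,q')\,u_{j+1}(q')}{u_j(q)}\ \ge\ \epsilon_j\,\frac{u_{j+1}(q')}{\int u_{j+1}}.
$$

By (2.1), the two conditional laws arise by running this process from two initial distributions. Their distance is thus at most $\prod_{0\le j<\lfloor T\rfloor}(1-\epsilon_j)$.

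The time-one transition density of $X$ dominates a positive multiple of $\rho$. Hence $\mathbb E[\epsilon_j\,|\,X_{(-\infty,j-1]}]\ge c$. Keeping every second factor and conditioning successively proves the claim. $\square$

The two exponential bounds can be sharpened to a single rate.

**Theorem 4.2 (Memory Exponent).** Let Assumption 1.1 hold, and let $F\in C(M)$ satisfy $\mathcal E_F\not\equiv0$. Then the limit

$$
\gamma_F=-\lim_{T\to\infty}\frac1T\log\mathcal E_F(T)
$$

exists, and $0<\gamma_F<\infty$.

*Proof.* We construct a submultiplicative sequence and compare it with $\mathcal E_F$. Take $s=\infty$ in Section 2.2. All times in this proof are integers. The laws of $p_{[0,\infty)}$ under $\widetilde{\mathbb P}$ and $\mathbb Q$ agree up to a density bounded above and below, and we use this without comment.

*Step 1: the reduced flow.* On $\mathcal H=L^2(\mathbb T^{d_q})\otimes L^2(\mathbb T^{d_q})$, put

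$$
U_{j,k}=Z_{j,k}\otimes Z_{j,k},\qquad \eta_p=F(p,\cdot)\otimes1-1\otimes F(p,\cdot),\qquad \xi=\pi\otimes\pi'.
$$

Writing $\eta^j=U_{0,j}\eta_{p_j}$, we have $J_j=\langle\xi,\eta^j\rangle$. Define positive trace-class operators

$$
A_p=\widetilde{\mathbb E}\Big[\frac{\xi\xi^*}{\|\pi\|_\infty\|\pi'\|_\infty}\,\Big|\,p_0=p\Big],\qquad
B_p=\sum_{j\ge0}2^{-j}\,\mathbb E_{\mathbb Q}\Big[\frac{\eta^j(\eta^j)^*}{\|Z_{0,j}1\|_\infty^3+\|\eta^j\|^2}\,\Big|\,p_0=p\Big].
$$

Let $\mathcal N_p=\ker A_p$, and let $\mathcal O_p$ be the closure of the range of $B_p$. Given $p_0=p$, the space $\mathcal O_p$ is the smallest closed subspace which almost surely contains every $\eta^j$. Similarly $\mathcal N_p^\perp=\mathcal S_p\otimes\mathcal S_p$, where $\mathcal S_p$ is the smallest closed subspace which almost surely contains $\pi$.

We claim that, almost surely,

$$
U_{0,1}\mathcal O_{p_1}\subset\mathcal O_{p_0},\qquad U_{0,1}\mathcal N_{p_1}\subset\mathcal N_{p_0}. \tag{4.1}
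$$

Condition on $p_{[0,1]}$. The preimage of $\mathcal O_{p_0}$ under $U_{0,1}$ is closed and almost surely contains every $U_{1,1+j}\eta_{p_{1+j}}$. By the Markov property under $\mathbb Q$, it contains $\mathcal O_{p_1}$. This is the first inclusion.

For the second, (2.1) shows that $\pi^\infty Z_{0,1}$ is a multiple of the filter at time one. By stationarity it lies in $\mathcal S_{p_1}$, $\mathbb P$-almost surely. The $\mathbb P$-law of $(\pi^\infty,p_{[0,1]})$ is equivalent to the $\widetilde{\mathbb P}$-law of $(\pi,p_{[0,1]})$. Under the latter, $\pi$ is independent of the path given $p_0$. Hence $\mathcal S_{p_0}Z_{0,1}\subset\mathcal S_{p_1}$. Taking tensor squares and orthogonal complements proves (4.1).

Let $\Pi_p$ be the orthogonal projection onto $\mathcal O_p\ominus(\mathcal O_p\cap\mathcal N_p)$; it depends measurably on $p$. Define $V_{j,k}=\Pi_{p_j}U_{j,k}\Pi_{p_k}$. By (4.1), almost surely,

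$$
V_{i,k}=V_{i,j}V_{j,k},\qquad \langle\xi,U_{0,n}x\rangle=\langle\xi,V_{0,n}x\rangle\quad\text{for all }x\in\mathcal O_{p_n}. \tag{4.2}
$$

For $n\ge1$, set

$$
a_n=\mathbb E_{\mathbb Q}\big[\|V_{0,n}\|^2\,|Z_{0,n}|^{-3}\big].
$$

This is finite by Lemma 2.1(a).

*Step 2: submultiplicativity.* Let $1\le n\le k-2$, and let $\Theta,\Theta'\ge0$ be functions of $p_{[0,n]}$ and $p_{[n+1,k]}$, respectively. We claim that

$$
\mathbb E_{\mathbb Q}\frac{\Theta\,\|V_{n,n+1}\|^2\,\Theta'}{|Z_{0,k}|^3}\le C\;\mathbb E_{\mathbb Q}\frac{\Theta}{|Z_{0,n}|^3}\;\mathbb E_{\mathbb Q}\frac{\Theta'}{|Z_{n+1,k}|^3}. \tag{4.3}
$$

Let $\nu,\nu'$ be the probability densities proportional to $1Z_{0,n}$ and $Z_{n+1,k}1$. Then $|Z_{0,k}|=|Z_{0,n}|\,|Z_{n+1,k}|\iint Z_{n,n+1}\,d\nu\,d\nu'$. Jensen's inequality gives

$$
|Z_{0,k}|^{-3}\le|Z_{0,n}|^{-3}\,|Z_{n+1,k}|^{-3}\iint Z_{n,n+1}(q,q')^{-3}\,\nu(dq)\,\nu'(dq').
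$$

Also $\|V_{n,n+1}\|^2\le\iint Z_{n,n+1}(q,q')^4\,dq\,dq'$. Given the path outside $(n,n+1)$, the product of these two double integrals has conditional expectation at most $C$, by Lemma 2.1(a). Finally, the joint law of the two outer paths is at most $C$ times the product of their laws, since the time-one heat kernel is bounded. This proves (4.3).

By (4.2) and (4.3), $a_{n+1+k}\le Ca_na_k$ for $n,k\geq1$. Fekete's lemma, applied to the sequence $(Ca_{n-1})_{n\ge2}$, shows that

$$
\gamma=-\lim_{n\to\infty}\frac1n\log a_n\in(-\infty,\infty] \tag{4.4}
$$

exists.

*Step 3: comparison from above.* Let $\nu$ be the probability density proportional to $Z_{0,n}1$. By Jensen's inequality and Lemma 2.1(c),

$$
\widetilde{\mathbb E}\Big[\frac{\|\pi\|^2}{\pi Z_{0,n}1}\,\Big|\,p_{[0,n]}\Big]\le\frac1{|Z_{0,n}|}\iint\widetilde{\mathbb E}\Big[\frac{\pi(q)^2}{\pi(q')}\,\Big|\,p_0\Big]dq\,\nu(dq')\le\frac C{|Z_{0,n}|}.
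$$

The same bound holds for $\pi'$, and $\mu Z_{0,n}1\ge c|Z_{0,n}|$. Since $\eta_{p_n}\in\mathcal O_{p_n}$, (4.2) gives $|J_n|\le C\|\pi\|\|\pi'\|\|V_{0,n}\|$. Substituting in (2.2),

$$
\mathcal E_F(n)\le Ca_n. \tag{4.5}
$$

Theorem 3.2 now shows that $\gamma<\infty$.

*Step 4: comparison from below.* For $\ell\in\mathbb N$, let $R^\ell_p$ and $S^\ell_p$ be the spectral projections of $\Pi_pA_p\Pi_p$ and $\Pi_pB_p\Pi_p$ for the interval $[1/\ell,\infty)$. Both operators are injective on the range of $\Pi_p$. Hence $R_p^\ell$ and $S_p^\ell$ converge strongly to $\Pi_p$ as $\ell\to\infty$. Write

$$
V_{0,n}=R^\ell_{p_0}V_{0,n}S^\ell_{p_n}+(\Pi_{p_0}-R^\ell_{p_0})V_{0,n}+R^\ell_{p_0}V_{0,n}(\Pi_{p_n}-S^\ell_{p_n}). \tag{4.6}
$$

The first term has squared norm at most $\ell^2\operatorname{tr}(A_{p_0}V_{0,n}B_{p_n}V_{0,n}^*)$. By (4.2) and the Markov property, this trace is at most

$$
\sum_{j\ge0}2^{-j}\,\widetilde{\mathbb E}\Big[\frac{J_{n+j}^2}{\|\pi\|_\infty\|\pi'\|_\infty\|Z_{n,n+j}1\|_\infty^3}\,\Big|\,p_{[0,n]}\Big].
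$$

Moreover,

$$
N_{n+j}\le C\,\|\pi\|_\infty\|\pi'\|_\infty\,|Z_{0,n}|^3\,\|Z_{n,n+j}1\|_\infty^3.
$$

By (2.2), the first term of (4.6) therefore contributes to $a_n$ at most

$$
C\ell^2\sum_{j\ge0}2^{-j}\mathcal E_F(n+j)\le C\ell^2\mathcal E_F(n).
$$

For the other two terms, factor $V_{0,n}$ as $V_{0,1}V_{1,2}V_{2,n}$ and as $V_{0,n-2}V_{n-2,n-1}V_{n-1,n}$, respectively. For $n\ge3$, (4.3) bounds their contribution by $C\theta_\ell\,a_{n-2}$, where

$$
\theta_\ell=\mathbb E_{\mathbb Q}\frac{\|(\Pi_{p_0}-R_{p_0}^\ell)V_{0,1}\|^2+\|V_{0,1}(\Pi_{p_1}-S_{p_1}^\ell)\|^2}{|Z_{0,1}|^3}.
$$

The operator $V_{0,1}$ is compact, so $\theta_\ell\to0$ by dominated convergence. Choosing $\ell$ large, we obtain

$$
a_n\le C\,\mathcal E_F(n)+\tfrac12e^{-2(\gamma+1)}a_{n-2},\qquad n\ge3. \tag{4.7}
$$

*Step 5: conclusion.* Fix $\delta>0$. For every large $n$, there is $k\in[n,(1+\delta)n]$ with $a_k\ge e^{-2(\gamma+1)}a_{k-2}$. Otherwise, for infinitely many $n$, we would have $a_{n+2j}\le e^{-2(\gamma+1)j}a_n$ with $j=\lfloor\delta n/2\rfloor$, contradicting (4.4).

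For such $k$, (4.7) gives $\mathcal E_F(n)\ge\mathcal E_F(k)\ge ca_k$. Hence

$$
\liminf_{n\to\infty}\frac1n\log\mathcal E_F(n)\ge-\gamma-\delta|\gamma|.
$$

Let $\delta\to0$ and use (4.5). The limit along the integers is then $-\gamma$, and monotonicity extends it to real $T$. Proposition 4.1 gives $\gamma>0$. $\square$

**Corollary 4.3 (Optimal Window Length).** Let Assumption 1.1 hold.

(a) If $\mathcal E_F\not\equiv0$, then, as $\varepsilon\to0$,

$$
\inf\{T:\mathcal E_F(T)\le\varepsilon\}=\big(\gamma_F^{-1}+o(1)\big)\log(1/\varepsilon).
$$

(b) If $p$ is not Markov, then $ce^{-CT}\le\mathcal R(T)\le Ce^{-cT}$, for each fixed $\tau>0$.

(c) For $T\geq\tau$, the kernel $K_T=\mathrm{Law}(p_{[0,\tau]}\,|\,p_{[-T,0]})$ defines a Markov chain on windows which preserves the true window law. Started from that law, its first $n$ steps are within total variation distance $Cne^{-cT}$ of the true path.

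*Proof.* Part (a) restates Theorem 4.2. If $p$ is not Markov, the proof of Theorem 3.3 shows that some forecast target has $\mathcal E_F(0)>0$. Then (b) follows from (1.4), Theorem 3.2 and Proposition 4.1. In (c), invariance follows from stationarity. For the error bound, replace the true conditional laws by $K_T$ one step at a time, beginning with the last, and apply Proposition 4.1. $\square$

## 5. Extensions to General Noise and Observations

If the noise acting on $p$ depends on the hidden state, the quadratic variation of $p$ carries information. An arbitrarily short window may then be more informative than $p_0$ alone. Apart from this effect, the gap persists.

**Theorem 5.1 (Memory Gap for Analytic Diffusions).** Let $X$ be a stationary elliptic diffusion with real-analytic coefficients on a closed connected real-analytic manifold $M$. Let $p=h(X)$, where $h:M\to\mathbb R^{d_p}$ is any real-analytic map. For $F\in C(M)$, define $\mathcal E_F$ by (1.3). Then either $\mathcal E_F(T)=0$ for all $T>0$, or $\mathcal E_F(T)\ge ce^{-CT}$ for all $T>0$.

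In particular, if the windows (1.2) are Markov for one choice of $0<\tau\le T$, they are Markov for every choice.

*Proof.* We enlarge the observation until its noise covariance is itself observed, and then localize the argument of Section 2.

*Step 1: enlarging the observation.* Write the generator as $\mathcal L=\frac12\Delta+b$ for an analytic Riemannian metric, and put $\Gamma(\varphi,\psi)=\langle\nabla\varphi,\nabla\psi\rangle$. Let $\mathcal W$ be the smallest set of functions which contains the components of $h$ and is closed under $\Gamma$. It is countable. Put $H=(\varphi)_{\varphi\in\mathcal W}$ and $Y=H(X)$.

The quadratic covariation of $\varphi(X)$ and $\psi(X)$ is $\int\Gamma(\varphi,\psi)(X)\,dt$. Hence $p$ and $Y$ generate the same $\sigma$-field, up to null sets, on each interval of positive length. We may therefore replace $p$ by $Y$.

Assume that $\mathcal E_F(T_0)>0$ for some $T_0>0$. Then $h$ is not constant, and

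$$
\mathbb E\operatorname{Var}\Big(\mathbb E\big[F(X_0)\,\big|\,Y_{(-\infty,0]}\big]\ \Big|\ Y_0\Big)>0. \tag{5.1}
$$

*Step 2: local product structure.* Let $r\ge1$ be the maximal rank of $dH$. Choose $y=(y_1,\dots,y_r)$ in $\mathcal W$ so that $G=(\Gamma(y_i,y_j))$ is invertible somewhere. By analyticity, the open set $M'=\{\det G\ne0\}$ has full measure. It is a union of fibres of $H$.

On a neighborhood of any $x\in M'$, every $\varphi\in\mathcal W$ has the form $\tilde\varphi(y)$, with $\tilde\varphi$ analytic. Differentiation in $y_i$ is given by

$$
\varphi\mapsto\sum_j(G^{-1})_{ij}\,\Gamma(y_j,\varphi).
$$

This operation preserves the algebra generated by $\mathcal W$ and $1/\det G$. The Taylor series of $\tilde\varphi$ at $y(x)$ therefore depends only on $H(x)$.

The fibre $\Sigma=H^{-1}(H(x))$ is compact, and is open in the submanifold $M'\cap\{y=y(x)\}$. It is thus a closed manifold, possibly disconnected or of dimension zero. It has a tubular neighborhood $\mathcal U\cong\mathcal B\times\Sigma$, where $\mathcal B$ is a ball and $y$ is the first projection. On each component of $\mathcal U$ we have $H=\tilde H(y)$. By the statement about Taylor series, $\tilde H$ is the same on all components.

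The compact set $H(M\setminus\mathcal U)$ does not contain $H(x)$. After shrinking $\mathcal B$, we may therefore assume that $\mathcal U$ is a union of fibres of $H$, and that its product structure extends beyond its closure. Countably many such sets cover $M'$. By (5.1), we can choose $\mathcal U$ so that the event $\{X_0\in\mathcal U\}$ contributes positively to that expectation.

*Step 3: the reference process.* On $\mathcal U$, the fields $E_i=\sum_j(G^{-1/2})_{ij}\nabla y_j$ are orthonormal and normal to the fibres. Since $G$ is a function of $y$, they project to a frame $\bar E_i$ on $\mathcal B$. We can write

$$
\mathcal L=\frac12\sum_iE_i^2+\sum_i\theta_iE_i+\mathcal L^{\rm v},\qquad \mathcal L^{\rm v}=\frac12\sum_{k\ge1}L_k^2+L_0.
$$

Here the $\theta_i$ are smooth functions, the $L_k$ are finitely many smooth fields tangent to the fibres, and $\mathcal L^{\rm v}$ is elliptic on each fibre. Consider the reference process

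$$
dX=\sum_iE_i\circ dW_i+\sum_{k\ge1}L_k\circ dW'_k+L_0\,dt.
$$

Its $y$-component solves the closed equation $dy=\sum_i\bar E_i\circ dW_i$. Thus $y$ and $W$ determine each other up to the exit time $\zeta$ of $y$ from $\mathcal B$. Up to that time, the original process has density $\Lambda=\exp(\int\theta\cdot dW-\frac12\int|\theta|^2dt)$ with respect to the reference process. Define

$$
(Zu)(x)=1_{\{T<\zeta\}}\,\mathbb E^{\rm ref}_x\big[\Lambda_T\,u(X_T)\,\big|\,W\big].
$$

*Step 4: the replicas.* Let $\mu=\mathrm{Law}(X_0\,|\,Y_0)$. Given $Y_0$, let $\pi,\pi'$ be independent copies of $\mathrm{Law}(X_0\,|\,Y_{(-\infty,0]})$, and let $y$ follow the reference law independently of them. Define $J_T$ and $N_T$ as in Section 2.2, and put $D(T)=\widetilde{\mathbb E}[J_T^2;\,Y_0\in H(\mathcal U)]$.

The event that $X$ stays in $\mathcal U$ throughout $[0,T]$ is determined by $Y_{[0,T]}$, and Bayes' formula (2.1) holds on it. Restricting the proof of Proposition 2.2 to this event gives

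$$
\mathcal E_F(T)\ge\tfrac12\,\widetilde{\mathbb E}\big[J_T^2/N_T;\ Y_0\in H(\mathcal U),\ T<\zeta\big].
$$

Since $\theta$ is bounded, (2.3) follows as before.

Now drive four reference processes by the same $W$ and by independent copies of $W'$. Together they form a diffusion on $\mathcal B\times\Sigma^4$. This diffusion is elliptic: the independent noises span the four fibre directions, and the common noise projects onto a frame of $\mathcal B$. The four Girsanov weights add only first-order terms and a smooth potential.

Thus (2.4) holds for an elliptic operator with Dirichlet conditions on $\partial\mathcal B\times\Sigma^4$. By the choice of $\mathcal U$, we have $D(0)>0$. Lemma 3.1, (2.3) and monotonicity give the lower bound.

Finally, suppose (1.2) is Markov for one choice of $T$ and $\tau$. Then every forecast target with that lead time falls under the first alternative. By stationarity and iteration, the future of $p$ is independent of its past given any window of positive length. $\square$

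## 6. Examples

### 6.1. Lorenz '63 and Lorenz '96

Restrict either model to a large cube containing its attractor. Modify the vector field near the boundary to make it periodic, and identify the cube with a torus. Let $p$ be any nonempty proper subset of the coordinates.

Then $f$ depends on $q$. For Lorenz '63 this is read from the three equations. For Lorenz '96 with at least four sites, some observed $u_i$ has a hidden neighbor $u_{i+1}$, and $\dot u_i$ contains the term $u_{i+1}u_{i-1}$.

Theorems 3.4 and 4.2 therefore apply to every such observation pattern. At almost all noise amplitudes, no finite window is exact, and the best generative forecaster needs a window of order $\log(1/\varepsilon)$.

### 6.2. Exceptional Amplitudes Occur

Take $d_p=d_q=1$, $f=\sin(q-p)$ and $g=0$. Then

$$
\rho\propto\exp\Big(\frac{2\cos(p-q)}{\alpha^2+\beta^2}\Big),\qquad \bar f=0,\qquad f^*=\frac{\alpha^2-\beta^2}{\alpha^2+\beta^2}\,f .
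$$

If $\alpha\ne\beta$, then $\kappa\ne0$ in (3.1), and the memory is infinite. If $\alpha=\beta$, the time reversal of $p$ has no drift. Then $p$ is a Brownian motion on the circle, although it is driven by $q$. This is the mechanism of Burke's theorem [4] and of the Markov functions of Rogers and Pitman [18]. It shows that the exceptional set in Theorem 3.4 cannot be removed.

### 6.3. Hörmander's Condition Is Not Enough

Consider $(a,\vartheta,z,w)\in\mathbb T^3\times\mathbb T^2$ solving

$$
da=dW_1,\qquad d\vartheta=(2+\cos a)\,dt,\qquad dz=dW_2,
$$

$$
dw=(\cos z,\sin z)\,dt+\sin\vartheta\,(dW_3,dW_4),
$$

and observe $p=(a,\vartheta,w)$. The system is analytic and preserves Lebesgue measure. The first and second brackets of $\partial_a$ and $\partial_z$ with the drift span the $\vartheta$ and $w$ directions, so the parabolic Hörmander condition holds.

Every interval of length greater than $\pi$ contains an interior time $t$ with $\sin\vartheta_t=0$. Given the path of $(a,\vartheta)$, the noise in $w_{t'}-w_t$ is Gaussian with variance $O(|t'-t|^3)$. Hence $w$ is almost surely differentiable at $t$, with derivative $(\cos z_t,\sin z_t)$. The state at time $t$ is therefore observed. By the strong Markov property, $\mathcal E_F(T)=0$ for all $T>\pi$ and all $F$.

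Now take $F=e^{iz}$. Its conditional mean given the whole past is nonzero, since $\mathbb Ee^{i(z_0-z_t)}>0$ for the last such time $t<0$. On the other hand, $\sin\vartheta_0\neq0$ almost surely. By Girsanov's theorem, removing the drift of $w$ on $[-T,0]$ changes the law by $o(1)$ in total variation as $T\to0$. Without that drift, $z_0$ is uniform and independent of the window. Thus $\mathbb E[e^{iz_0}\,|\,p_{[-T,0]}]\to0$, and $\mathcal E_F(T)>0$ for small $T$.

This system therefore has memory of finite, positive length.

## 7. Conclusions and Future Directions

For (1.1), passing to windows never creates a Markov property that the observation did not already have. For a coupled system at almost any noise amplitude, a Markov process on pathspace can only be an approximation. The window length is then a parameter that must grow with the required accuracy, and Theorem 4.2 gives its growth to leading order. Several questions remain open.

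1. Our state spaces are compact. On $\mathbb R^d$ with a quadratic drift, the proof of Lemma 3.1 breaks down, so Section 6.1 does not cover the unmodified Lorenz equations.
2. In the setting of Theorem 5.1 we have proved only the lower bound. An exact exponent would require control of the filter near singular fibres and across the components of disconnected fibres.
3. It would be useful to compute $\gamma_F$, and to find its limit as the noise vanishes. For linear systems, the stationary Kalman gain depends on the noise only through $\alpha/\beta$. This suggests that the memory time need not shrink with the noise.

## Appendix A. Proof of Lemma 2.1

(a) We have

$$
Z_{0,t}(q,q')=k_t(q,q')\,\mathbb E_{\mathbb Q}\big[\Lambda_{0,t}\,\big|\,p_{[0,t]},\,q_0=q,\,q_t=q'\big],
$$

where the heat kernel $k_t$ is bounded above and below. By Jensen's inequality, it suffices to bound $\mathbb E_{\mathbb Q}[\Lambda_{0,t}^r\,|\,X_0,X_t]$. Now $\Lambda_{0,t}^r$ is at most $C_{r,t}$ times the Girsanov density for the drift $r(f,g)$. The conditional expectation of that density is a ratio of two continuous positive transition densities on $M$, and so is bounded.

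(b) Write $Z_{0,1}(q,q')$ as a sum over the lifts $\tilde q\in\mathbb R^{d_q}$ of $q'$, with weights proportional to $e^{-|\tilde q-q|^2/(2\beta^2)}$. Each term averages $\Lambda_{0,1}$ over the paths $q+t(\tilde q-q)+\beta\omega_t$, where $\omega$ is a standard Brownian bridge.

The bridge is a Brownian motion plus a process of total variation $\int_0^1|\omega_t|/(1-t)\,dt$. This variation has all exponential moments, by Fernique's theorem. The Burkholder–Davis–Gundy inequality then shows that $\Lambda_{0,1}$ is locally Lipschitz in $(q,\tilde q)$ as a map into every $L^r$. Its norm and local Lipschitz constant are at most $C_re^{C_r|\tilde q-q|}$.

Summing against the Gaussian weights, $Z_{0,1}$ is Lipschitz into every $L^r(\mathbb Q)$. By the negative moments in (a), so is $\log Z_{0,1}$. Kolmogorov's criterion gives a continuous version of $\log Z_{0,1}$.

(c) By stationarity and (2.1), $(p_0,\pi^\infty)$ has the same law as $(p_1,\pi_1)$, where

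$$
\pi_1=\frac{\pi^\infty Z_{0,1}}{\pi^\infty Z_{0,1}1}.
$$

Boundedness follows from (b). Fix the past $p_{(-\infty,0]}$, and let $\psi\ge0$. The conditional expectation of $\pi_1(q)^r\psi(p_1)$ is

$$
\mathbb E_{\mathbb Q}\big[(\pi^\infty Z_{0,1})(q)^r\,(\pi^\infty Z_{0,1}1)^{1-r}\,\psi(p_1)\,\big|\,p_0\big],
$$

with $\pi^\infty$ held fixed. By Cauchy–Schwarz, Jensen's inequality and (a), this is at most $C_r\int\psi$. The stationary density of $p_1$ is bounded below, so the claim follows. $\square$

## Appendix B. Proof of Lemma 3.1

Continuity at zero follows from the Feynman–Kac formula. Use the leading part of $\mathcal G$ to define a Riemannian metric. For a unit vector $u$ in the domain of $\mathcal G$ on complex $L^2$,

$$
\operatorname{Re}\langle u,\mathcal Gu\rangle\le-c\|\nabla u\|^2+C,\qquad|\operatorname{Im}\langle u,\mathcal Gu\rangle|\le C\|\nabla u\|+C.
$$

The numerical range and the spectrum thus lie in a parabolic region about the negative real axis. In particular, $\mathcal G$ generates an analytic semigroup. Moreover, for every $\delta>0$,

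$$
\|(\lambda-\mathcal G)^{-1}\|=O(1/|\lambda|)\quad\text{as }|\lambda|\to\infty\text{ in }|\arg\lambda|\le\pi-\delta. \tag{B.1}
$$

For $t_0>0$ the heat kernel is bounded, so $D(t_0+t)=\langle u,e^{t\mathcal G}v\rangle$ for some $u\in L^2$. This proves analyticity.

Suppose that $D(t)=O(e^{-at})$ for every $a$. The Laplace transform $L(\lambda)$ of $D(t_0+\cdot)$ is then entire. Off the spectrum it equals $\langle u,(\lambda-\mathcal G)^{-1}v\rangle$. For large $\lambda_0$, the operator $K=(\lambda_0-\mathcal G)^{-1}$ maps $L^2$ into $H^2$. It therefore belongs to a Schatten class of finite integer order $n$.

We use Carleman's inequality [10, §XI.9]. For such $K$, both the regularized determinant $\det_n(I+zK)$ and the operator $\det_n(I+zK)(I+zK)^{-1}$ are entire in $z$ and bounded by $\exp(C(1+|z|^n))$. Since

$$
(\lambda-\mathcal G)^{-1}=K\big(I+(\lambda-\lambda_0)K\big)^{-1},
$$

the entire function $L$ is a quotient of entire functions of finite order. It thus has finite order itself.

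Choose $\delta$ so small that the Phragmén–Lindelöf principle applies in the sector omitted from (B.1). Then $L$ is bounded on $\mathbb C$. By Liouville's theorem and (B.1), $L\equiv0$. Hence $D\equiv0$.

If $D\not\equiv0$, we may therefore choose $a>0$ such that $D(t)$ is not $O(e^{-at})$ and no eigenvalue has real part $-a$. Only finitely many eigenvalues have real part greater than $-a$. Projecting onto them gives

$$
D(t)=P(t)+O(e^{-at}),
$$

where $P$ is a nonzero exponential polynomial. Its exponents have real parts greater than $-a'$, for some $a'<a$.

The translates of $P$ span a finite-dimensional space, on which $\sup_{[0,1]}|\cdot|$ is a norm. On this space, translation by $-T$ has norm $O(e^{a'T})$. Thus $\sup_{[T,T+1]}|P|\ge ce^{-a'T}$. This dominates the remainder for large $T$, which proves the lemma. $\square$
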